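# Asymptotic equivalence of dynamical systems and forward-backward algorithms governed by a convex subdifferential and a cocoercive operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas and Attouch attached three dynamical systems and three splitting algorithms to the operator $A=\partial\Phi+B$, where $\Phi$ is convex and $B$ is cocoercive. Their orbits converge weakly, but not always strongly. We prove that the six systems are asymptotically equivalent, with no parameter required to tend to zero: the tails of any orbit of one system are uniformly approximated by orbits of any other. Hence strong convergence for all initial data is a property of $A$ alone. It depends neither on the method, nor on the step size, nor on the decomposition of $A$. The proof compares the energies of two orbits, and it also applies to the Krasnosel'skii–Mann, proximal, Douglas–Rachford and projection methods. Finally, we bound the distance to the semigroup generated by $-A$ at first order in the step size, uniformly on the whole half-line.

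## Introduction

Let $\mathcal H$ be a real Hilbert space and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous. Let $B:\mathcal H\to\mathcal H$ be $\beta$-cocoercive for some $\beta>0$, that is,
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad\text{for all }x,y\in\mathcal H .$$
Set $A=\partial\Phi+B$, $S=A^{-1}(0)$ and, for $\mu>0$, $P=\operatorname{prox}_{\mu\Phi}$. To find a point of $S$, Abbas and Attouch [1] use the semigroup, the regularized Newton dynamic and the proximal-gradient dynamic:
$$\dot x+\partial\Phi(x)+Bx\ni0,\qquad x(0)\in\operatorname{dom}\partial\Phi,\tag{SG}$$
$$\mu\dot y+y-(x-\mu Bx)=0,\qquad x=Py,\tag{RN}$$
$$\mu\dot x+x-P(x-\mu Bx)=0.\tag{PG}$$
In the last two we have multiplied the time of [1] by $\mu$, so that the three clocks agree. The corresponding algorithms are
$$x_{k+1}=\operatorname{prox}_{\mu_k\Phi}(x_k-\mu_kBx_k),\tag{FB}$$
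$$y_{k+1}=(1-h)y_k+h(x_k-\mu Bx_k),\qquad x_k=Py_k,\tag{FBN}$$
$$x_{k+1}=(1-h)x_k+hP(x_k-\mu Bx_k).\tag{RFB}$$

Weak convergence holds for all of them under the conditions given in [1]. Strong convergence may fail, and counterexamples have been produced method by method. They exist for the gradient flow [3], the Krasnosel'skii–Mann iteration [12], the proximal algorithm [13], alternating and averaged projections [14], [6], and the regularized Newton dynamic [2].

Having six systems for one operator suggests a question. *For a given $A$, can strong convergence be gained or lost by changing the system or its parameters?*

1. We show that it cannot (Theorem 1.1). The closest earlier results compare a semigroup with its own discretization. They go back to Passty [17] and to the almost-orbits of Miyadera and Kobayasi [15]; see the survey [19]. For (FB), Contreras and Peypouquet [10, Theorem 4.4] obtain the equivalence for steps in $\ell^2\setminus\ell^1$, in a more general accretive setting. When $B=0$, Güler [13] dispenses with square summability for the proximal algorithm. Here $B$ need not be a gradient and the parameters may be constant. They may even be so large that the evolution is no longer nonexpansive. As a by-product, we obtain the two weak convergence statements left open in [1, Remarks 2.3 d) and 4.3].

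2. The underlying principle (Proposition 1.6) applies to other methods. For any maximal monotone operator, strong convergence of the proximal algorithm does not depend on its constant step. For finitely many closed convex sets with a common point, cyclic projections converge strongly from every starting point if and only if averaged projections do. In particular, the order of the sets is irrelevant.

3. We then compare orbits issued from the same point. The orbits of (RN), (PG) and (FB) remain within $O(\mu)$ of the semigroup orbit for all time (Theorems 3.1 and 3.3). This extends to non-potential operators and split schemes the optimal estimates of Rulla [20] and Nochetto, Savaré and Verdi [16] for the implicit discretization of gradient flows.

Sections 1, 2 and 3 treat these three points in turn. Section 4 lists some remaining questions.

## 1. Asymptotic equivalence of the six systems

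### 1.1. Hypotheses and main result

**Hypothesis H.**

- The set $S$ is nonempty.
- In (RN) and (PG), $\mu>0$ is arbitrary.
- In (FB), $\mu_k>0$, $\sup_k\mu_k<2\beta$ and $\sum_k\mu_k=+\infty$.
- In (FBN) and (RFB), either $0<h<1$ and $h\mu<2\beta$, or $1\le h<2-\frac{\mu}{2\beta}$.

The last condition covers the range of [1] and the larger range $0<h<2-\frac\mu{2\beta}$ given by averagedness [9], [5]. The example $\Phi=0$, $B=I/\beta$ shows that $h\mu<2\beta$ is necessary.

We view a sequence $(x_k)$ as the function equal to $x_k$ on $[t_k,t_{k+1}[$. Here $t_k=\sum_{j<k}\mu_j$ for (FB), and $t_k=kh\mu$ for (FBN) and (RFB). For all six systems, the function $x(\cdot)$ is called an *orbit*.

**Theorem 1.1.** *Let $\Sigma$ and $\Sigma'$ be any two of the six systems, each with its own parameters satisfying Hypothesis H. Then:*

1. *Every orbit of $\Sigma$ converges weakly to a point of $S$.*
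2. *For every orbit $x$ of $\Sigma$,*
$$\lim_{s\to+\infty}\ \inf_{x'\text{ orbit of }\Sigma'}\ \sup_{t\ge0}\|x(s+t)-x'(t)\|=0 .$$
3. *All orbits of $\Sigma$ converge strongly if and only if all orbits of $\Sigma'$ do.*

The tail of an orbit of $\Sigma$ has little energy. We shall show that this forces an orbit of $\Sigma'$ started nearby to have little energy too, and that two such orbits cannot separate.

### 1.2. Paths of finite energy

In this subsection, $M_1,\dots,M_m$ are maximal monotone operators on $\mathcal H$ with $0\in Z:=\bigcap_iM_i^{-1}(0)$.

**Definition 1.2.** A *path* is a locally absolutely continuous map $X:[0,+\infty[\to\mathcal H$, given together with $p_i,v_i\in L^2_{\rm loc}([0,+\infty[;\mathcal H)$, such that almost everywhere
$$\dot X=-\sum_iv_i,\qquad v_i\in M_i(p_i).$$
Its energy density, energy and dissipation are
$$\mathcal E_X=\sum_i\big(\|v_i\|^2+\|X-p_i\|^2\big),\qquad E(X)=\int_0^{\infty}\mathcal E_X,\qquad \mathcal D_X=\sum_i\langle v_i,X-p_i\rangle .$$
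A sequence $(\xi_n)$ is *almost stationary* if it is bounded and, for each $i$, there are $v_{i,n}\in M_i(p_{i,n})$ with $\|v_{i,n}\|\to0$ and $\|p_{i,n}-\xi_n\|\to0$.

Note that $|\mathcal D_X|\le\frac12\mathcal E_X$. Each $z\in Z$ defines a constant path of zero energy. The next lemma is modelled on the classical comparison of two Yosida approximations [7, proof of Théorème 3.1].

**Lemma 1.3.** *Any two paths satisfy, almost everywhere,*
$$\frac12\frac d{dt}\|X-Y\|^2\le-\mathcal D_X-\mathcal D_Y+\sqrt{\mathcal E_X\mathcal E_Y}\le\mathcal E_X+\mathcal E_Y.\tag{1}$$
*In particular,*
$$\frac12\|X(t)\|^2+\int_0^t\mathcal D_X\le\frac12\|X(0)\|^2.\tag{2}$$

*Proof.* Let $p_i',v_i'$ be the data of $Y$. Since $\langle v_i-v_i',p_i-p_i'\rangle\ge0$,
$$\frac12\frac d{dt}\|X-Y\|^2\le-\sum_i\langle v_i-v_i',(X-p_i)-(Y-p_i')\rangle .$$
The right-hand side equals $-\mathcal D_X-\mathcal D_Y+\sum_i\big(\langle v_i,Y-p_i'\rangle+\langle X-p_i,v_i'\rangle\big)$. The Cauchy–Schwarz inequality gives (1). Taking $Y=0$ gives (2). ∎

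**Lemma 1.4.** *If $E(X)<+\infty$, then $(X(s_n))$ is almost stationary whenever $s_n\to+\infty$, and $X$ converges weakly to a point of $Z$.*

*Proof.* For $z\in Z$, (1) gives $\frac d{dt}\|X-z\|^2\le2\mathcal E_X\in L^1$. Hence $\|X(t)-z\|$ has a limit, and $X$ is bounded.

Put $\epsilon_n=\int_{s_n}^{s_n+1}\mathcal E_X$, so that $\epsilon_n\to0$. Choose $s_n'\in[s_n,s_n+1]$ at which the inclusions of Definition 1.2 hold and $\mathcal E_X(s_n')\le\epsilon_n$. Since $\|X(s_n')-X(s_n)\|^2\le m\epsilon_n$, the pairs $(p_i(s_n'),v_i(s_n'))$ show that $(X(s_n))$ is almost stationary.

The graphs of the $M_i$ are sequentially weak-strong closed. So every weak sequential cluster point of $X$ lies in $Z$, and Opial's lemma [1, Lemma 1.10] applies. ∎

**Definition 1.5.** A family $\mathcal F$ of paths is *dissipative* if its members have finite energy and there is $c>0$ with the following property. For every almost stationary sequence $(\xi_n)$, there are $X_n\in\mathcal F$ such that
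$$\|X_n(0)-\xi_n\|\to0,\qquad\int_0^\infty\mathcal D_{X_n}\ge c\,E(X_n)-o(1).\tag{3}$$

**Proposition 1.6.** *Let $\mathcal F$ be dissipative, let $Y$ be any path of finite energy, and let $s_n\to+\infty$. Then there are $X_n\in\mathcal F$ with*
$$E(X_n)\to0,\qquad\sup_{t\ge0}\|Y(s_n+t)-X_n(t)\|\to0 .$$
*Consequently, all members of $\mathcal F$ converge strongly if and only if all paths of finite energy do.*

*Proof.* Set $Y_n=Y(s_n+\cdot)$, so that $E(Y_n)\to0$. By Lemma 1.4, we can choose $X_n$ satisfying (3) with $\xi_n=Y_n(0)$. Integrating the first inequality in (1) over $[0,+\infty[$ gives
$$c\,E(X_n)\le o(1)+\tfrac12E(Y_n)+\sqrt{E(X_n)E(Y_n)} .$$
The square root is at most $\frac c2E(X_n)+\frac1{2c}E(Y_n)$, and $E(X_n)$ is finite. Therefore $E(X_n)\to0$. The second inequality in (1) now yields
$$\sup_{t\ge0}\|X_n(t)-Y_n(t)\|^2\le\|X_n(0)-Y_n(0)\|^2+2E(X_n)+2E(Y_n)\to0 .$$

If every $X_n$ converges strongly, then for each $n$
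$$\limsup_{t,t'\to+\infty}\|Y(t)-Y(t')\|\le2\sup_{t\ge0}\|X_n(t)-Y_n(t)\|,$$
so $Y$ converges strongly. The converse holds because the members of $\mathcal F$ have finite energy. ∎

Algorithms give paths in the following way. Suppose that
$$X_{k+1}=X_k-\tau_k\sum_iv_{i,k},\qquad v_{i,k}\in M_i(p_{i,k}),\tag{4}$$
with $\tau_k>0$ and $t_k=\sum_{j<k}\tau_j\to+\infty$. On $[t_k,t_{k+1}[$, interpolate $X$ affinely and keep $p_i=p_{i,k}$, $v_i=v_{i,k}$. The mean value of $\mathcal D_X$ on this interval is
$$Q_k=\sum_i\langle v_{i,k},X_k-p_{i,k}\rangle-\frac{\tau_k}2\Big\|\sum_iv_{i,k}\Big\|^2.\tag{5}$$

**Lemma 1.7.** *Consider an algorithm of the form (4), with constant step, which can be started at any point of $\mathcal H$. Suppose that there are $c,C>0$ such that, at every step of every run,*
$$\sum_i\|X_k-p_{i,k}\|^2\le C\sum_i\|v_{i,k}\|^2,\qquad Q_k\ge c\sum_i\|v_{i,k}\|^2 .$$
*Then its paths form a dissipative family.*

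*Proof.* The first bound gives $\mathcal E_X\le C'\sum_i\|v_i\|^2$. The second then gives $\int_0^{t_k}\mathcal D_X\ge\frac c{C'}\int_0^{t_k}\mathcal E_X$. By (2) the energy is finite, and (3) holds with $X_n(0)=\xi_n$. ∎

### 1.3. Proof of Theorem 1.1

The letters $c,C$ denote positive constants which depend only on $\beta$ and on the parameters of the system.

**A. Preliminary reductions.** Fix $z\in S$. Replace $\Phi$ by $\Phi(z+\cdot)-\Phi(z)+\langle Bz,\cdot\rangle$, and $B$ by $B(z+\cdot)-Bz$. The six systems keep their form in the variables $x-z$ and $y-z+\mu Bz$. We may therefore assume that
$$\Phi\ge\Phi(0)=0,\qquad B0=0.\tag{6}$$

Take $M_1=\partial\Phi$, and let $M_2$ have the graph $\{(q-\beta Bq,Bq):q\in\mathcal H\}$. This operator is monotone by cocoercivity, and maximal because $I+\beta M_2$ is onto. Moreover $0\in Z\subset S$.

For an almost stationary sequence, we have $0\le\Phi(p_{1,n})\le\langle v_{1,n},p_{1,n}\rangle$ and $v_{2,n}=B(p_{2,n}+\beta v_{2,n})$. Since $B$ is Lipschitz continuous, this gives
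$$\Phi(p_{1,n})\to0,\qquad\|B\xi_n\|\to0.\tag{7}$$

Each system reads $\dot X=-r$ or $X_{k+1}=X_k-\tau r_k$, where
$$r=v+b,\qquad v\in\partial\Phi(p),\qquad b=Bq,$$
with the following identifications.

| System | $X$ | $p$ | $q$ |
|---|---|---|---|
| (SG) | $x$ | $X$ | $X$ |
| (RN), (FBN) | $y$ | $X-\mu v$ | $X-\mu v$ |
| (PG), (RFB), (FB) | $x$ | $X-\mu r$ | $X$ |

Here $\tau=h\mu$ for (FBN) and (RFB), and $\tau=\mu=\mu_k$ at step $k$ of (FB). By convention, $\tau=0$ for (RN) and (PG), and $\tau=\mu=0$ for (SG).

Thus each orbit defines a path, with $(p_1,v_1)=(p,v)$ and $(p_2,v_2)=(q-\beta b,b)$. This path satisfies
$$\|v\|^2+\|b\|^2\le\mathcal E_X\le C(\|v\|^2+\|b\|^2).\tag{8}$$

Let $Q$ stand for $\mathcal D_X$ in continuous time, and for its mean value (5) in discrete time. In all six cases, the table gives
$$Q=\beta\|b\|^2+\mu\langle v,r\rangle-\frac\tau2\|r\|^2.\tag{9}$$
We shall use the identity
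$$2\langle v,r\rangle=\|r\|^2+\|v\|^2-\|b\|^2.\tag{10}$$
It shows that, for any real $\sigma$,
$$Q=\Big(\beta-\frac\sigma2\Big)\|b\|^2+\frac\sigma2\|v\|^2+\frac{\sigma-\tau}2\|r\|^2+(\mu-\sigma)\langle v,r\rangle.\tag{11}$$

**B. Lyapunov analysis.**

**Proposition 1.8.** *Under Hypothesis H, the paths of each system form a dissipative family.*

*Proof.* For the algorithms, the upper limit $t$ of the integrals below ranges over the times $t_k$.

*a) The systems (SG) and (FB).* Taking $\sigma=\mu=\tau$ in (11) gives $Q\ge c\|b\|^2$. By (2), $b\in L^2$. We also have
$$\int_0^t\langle v,r\rangle\le\Phi(X(0)).\tag{12}$$
For (SG), this follows from the chain rule $\frac d{dt}\Phi(X)=\langle v,\dot X\rangle$ of [7, Lemme 3.3]. For (FB), it follows by summing
$$\mu_k\langle v_k,r_k\rangle=\langle v_k,x_k-x_{k+1}\rangle\le\Phi(x_k)-\Phi(x_{k+1}).$$
By (10) and (12),
$$\int_0^\infty\|v\|^2\le\int_0^\infty\|b\|^2+2\Phi(X(0)).$$
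So the energy is finite. (If $\Phi(x_0)=+\infty$ in (FB), apply this from $x_1$ on.) By (8), we also get $\int_0^\infty\mathcal D_X\ge cE(X)-C\Phi(X(0))$. In view of (7), condition (3) holds with $X_n(0)=p_{1,n}$.

*b) The systems (FBN) and (RFB) with $h\ge1$.* By (9),
$$Q=\beta\|b\|^2-\mu\langle b,r\rangle+\mu\big(1-\tfrac h2\big)\|r\|^2 .$$
This form is positive definite because $\mu<2\beta(2-h)$. Lemma 1.7 applies.

*c) The systems (RN) and (PG), and (FBN) and (RFB) with $h<1$.* Now $Q$ may take negative values. Let $\Phi_\mu(\xi)=\min_p\{\Phi(p)+\frac1{2\mu}\|\xi-p\|^2\}$ be the Moreau envelope. It is convex, with gradient $(I-P)/\mu$. Define
$$V(\xi)=\begin{cases}\Phi_\mu(\xi)&\text{for (RN) and (FBN)},\\[2pt] \Phi_\mu(\xi-\mu B\xi)-\frac\mu2\|B\xi\|^2&\text{for (PG) and (RFB)}.\end{cases}$$
The second expression comes from Fukushima's gap function [11] and the forward-backward envelope [18]. The gap function was used in the Lyapunov analysis of projected dynamics in [21].

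Since $\Phi_\mu\le\frac1{2\mu}\|\cdot\|^2$ and $\langle B\xi,\xi\rangle\ge0$, we have
$$V(\xi)\le\frac1{2\mu}\|\xi\|^2.\tag{13}$$
Next, $\Phi_\mu\ge0$. Testing its definition with $p_{1,n}$ and using (7), we obtain
$$V(\xi_n)\to0\quad\text{for every almost stationary sequence }(\xi_n).\tag{14}$$

We claim that
$$\int_0^t\langle v,r\rangle\ge V(X(0))-V(X(t)).\tag{15}$$
For (RN) and (FBN), $v=\nabla V(X)$ at the relevant times. So (15) follows from the chain rule and from convexity, respectively.

For (PG), $v=\nabla\Phi_\mu(X-\mu b)$. By monotonicity of $B$, almost everywhere,
$$\frac d{dt}V(X)=\langle v,-r-\mu\dot b\rangle-\mu\langle b,\dot b\rangle=-\langle v,r\rangle+\mu\langle\dot X,\dot b\rangle\ge-\langle v,r\rangle .$$

For (RFB), put $\Delta b=b_{k+1}-b_k$. Convexity of $\Phi_\mu$ gives
$$V(X_{k+1})-V(X_k)\ge-\tau\langle v_k,r_k\rangle-\mu\langle r_k,\Delta b\rangle-\frac\mu2\|\Delta b\|^2 .$$
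Cocoercivity gives $-\langle r_k,\Delta b\rangle\ge\frac\beta\tau\|\Delta b\|^2\ge\frac12\|\Delta b\|^2$. Summing over $k$ proves (15).

Now choose $\sigma$ with $\tau<\sigma<\min(\mu,2\beta)$. By (8), (11) and (15),
$$\int_0^t\mathcal D_X\ge c\int_0^t\mathcal E_X+(\mu-\sigma)\big(V(X(0))-V(X(t))\big).\tag{16}$$
Combining this with (2) and (13) gives
$$c\int_0^t\mathcal E_X\le\frac12\|X(0)\|^2-(\mu-\sigma)V(X(0)).$$
So the energy is finite. Lemma 1.4 and (14) then show that $V(X(t))\to0$, and (16) becomes
$$\int_0^\infty\mathcal D_X\ge cE(X)+(\mu-\sigma)V(X(0)).$$
By (14) again, (3) holds with $X_n(0)=\xi_n$. ∎

**C. Proof of the equivalence.** An orbit $x$ and its path $X$ satisfy
$$\|x(t)-X(t)\|^2\le C\int_{\max(t-2\beta,\,0)}^\infty\mathcal E_X.\tag{17}$$
Indeed, for (SG) and (PG) the left-hand side is zero. For the algorithms, the steps are shorter than $2\beta$, and on $[t_k,t_{k+1}[$ the left-hand side is at most $C\tau_k(\|v_k\|^2+\|b_k\|^2)$. For (RN), $X-x=\mu v$ and $\mu\|\dot v\|\le\|\dot X\|$, so $\big|\frac d{dt}\|v\|^2\big|\le C\mathcal E_X$. Since $\|v\|^2$ is integrable, (17) follows in this case too.

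Item 1 is a consequence of Proposition 1.8, Lemma 1.4 and (17).

For item 2, let $s_n\to+\infty$. Apply Proposition 1.6 to the path $Y$ of $x$ and to the family of paths of $\Sigma'$. Let $x_n'$ be the orbit corresponding to $X_n$. Since $E(X_n)\to0$, (17) shows that $x_n'-X_n$ tends to zero uniformly. So does $(x-Y)(s_n+\cdot)$. Hence $\sup_t\|x(s_n+t)-x'_n(t)\|\to0$, which proves item 2.

By Proposition 1.6 and (17), each of the two properties in item 3 is equivalent to the strong convergence of all paths of finite energy. ∎

## 2. Consequences for strong convergence

We call a method *strongly convergent* on a given problem if it converges strongly from every initial point.

### 2.1. The operator $\partial\Phi+B$

The system (SG) involves only $A$. Theorem 1.1 therefore shows that strong convergence is independent of the decomposition $A=\partial\Phi+B$ as well. Moreover, any criterion known for one system holds for all six.

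**Corollary 2.1.** *Under Hypothesis H, the six systems are strongly convergent if $S$ has nonempty interior, or if $\Phi$ is even and $B$ is odd.*

*Proof.* It suffices to consider (SG). The first case is [7, Théorème 3.13]. In the second, the time-one map of the semigroup is odd and nonexpansive. Since $\dot x\in L^2$, we have $\sup_{0\le\theta\le1}\|x(k+\theta)-x(k)\|\to0$. Asymptotically regular orbits of odd nonexpansive maps converge strongly [4, Theorem 1.1], and the result follows. ∎

Taking $\Phi=0$, $B=I-T$ and $\beta=\frac12$ gives the following statement.

**Corollary 2.2.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. Let $\mu_k>0$ satisfy $\sup\mu_k<1$ and $\sum\mu_k=+\infty$. Then the iteration $x_{k+1}=(1-\mu_k)x_k+\mu_kTx_k$ is strongly convergent if and only if the flow $\dot x=Tx-x$ is. In particular, this property does not depend on $(\mu_k)$.*

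**Remark 2.3.** Counterexamples are transferred too. Let $\Phi$ be Baillon's function [3], which has minimizers and whose subgradient flow is not strongly convergent. With $B=0$, none of the six systems is strongly convergent, whatever the admissible parameters. Furthermore, (PG) for the pair $(\Phi,0)$ is (SG) for the pair $(0,\nabla\Phi_\mu)$. So gradient descent on the single smooth function $\Phi_\mu$ fails to be strongly convergent for every constant step in $]0,2\mu[$.

### 2.2. General monotone operators and projection methods

**Corollary 2.4.** *Let $M$ be maximal monotone, let $B$ be $\beta$-cocoercive, and suppose that $M+B$ has a zero. Consider the following methods:*

- *forward-backward: $X_{k+1}=(I+\mu M)^{-1}(X_k-\mu BX_k)$, with $0<\mu<2\beta$;*
- *proximal: $X_{k+1}=(I+\mu(M+B))^{-1}X_k$, with $\mu>0$;*
- *Douglas–Rachford: $X_{k+1}=X_k+(I+\mu M)^{-1}(2q_k-X_k)-q_k$, where $q_k=(I+\mu B)^{-1}X_k$ and $\mu>0$.*

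*If one of them is strongly convergent for one value of $\mu$, then all three are, for all the indicated values.*

*Proof.* Fix a zero $z$. Take $M_1=M(z+\cdot)+Bz$, and treat $B$ and $M_2$ as in part A above. The variable is $X-z$ for the first two methods, and $X-z-\mu Bz$ for the third.

Each method has the form (4) with $\tau=\mu$. The pair $(X-p,X-q)$ equals $(\mu r,0)$, $(\mu r,\mu r)$ and $(\mu(v+2b),\mu b)$, respectively. By (5),
$$Q=\big(\beta-\tfrac\mu2\big)\|b\|^2+\tfrac\mu2\|v\|^2\quad\text{for the first method},\qquad Q=\beta\|b\|^2+\tfrac\mu2\|r\|^2\quad\text{for the other two}.$$
Lemma 1.7 and Proposition 1.6 conclude. ∎

**Remark 2.5.** The semigroup cannot be added to this list. If $M$ is the rotation of $\mathbb R^2$ by a right angle and $B=0$, the three methods converge to $0$, while the orbits of the semigroup are circles. So Theorem 1.1 does rely on the subdifferential structure.

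When $\Phi$ is the indicator function of $C_2$ and $B=I-\operatorname{proj}_{C_1}$, the algorithm (FB) with $\mu_k=1$ is the method of alternating projections. Proposition 1.6 handles any finite number of sets.

**Corollary 2.6.** *Let $C_1,\dots,C_m$ be closed convex sets with a common point, and let $P_i$ be the projection onto $C_i$. The following methods are all strongly convergent, or none of them is:*

- *cyclic projections $X_{k+1}=P_m\cdots P_1X_k$, for any ordering of the sets;*
- *averaged projections $X_{k+1}=\sum_i\omega_iP_iX_k$, for any weights $\omega_i>0$ with sum $1$;*
- *projection onto a farthest set, with any rule for breaking ties.*

*Proof.* Translate a common point to $0$, and let $M_i$ be the normal cone operator of $C_i$. Each method has the form (4) with $\tau=1$.

For cyclic projections, set $p_0=X_k$, $p_i=P_ip_{i-1}$ and $v_i=p_{i-1}-p_i$. Then $X_k-p_i=\sum_{j\le i}v_j$, so $Q_k=\frac12\sum_i\|v_i\|^2$.

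For averaged projections, set $p_i=P_iX_k$ and $v_i=\omega_i(X_k-p_i)$. Convexity of $\|\cdot\|^2$ gives $Q_k\ge\frac12\sum_i\omega_i\|X_k-p_i\|^2\ge\frac12\sum_i\|v_i\|^2$.

For the last method, set $p_i=P_iX_k$. Take $v_j=X_k-p_j$ for the selected index and $v_i=0$ for the others. Then $\|X_k-p_i\|\le\|v_j\|$ for all $i$, and $Q_k=\frac12\|v_j\|^2$.

Lemma 1.7 applies in each case, and Proposition 1.6 concludes. ∎

## 3. Distance to the semigroup on the whole half-line

Fix $x_0\in\operatorname{dom}\partial\Phi$ and $a\in Ax_0$. Let $u$ be the orbit of (SG) issued from $x_0$. Recall that $v\in\partial_\delta\Phi(w)$ means $\Phi\ge\Phi(w)+\langle v,\cdot-w\rangle-\delta$. This implies $\delta\ge0$ and
$$\langle v-\xi^*,w-\xi\rangle\ge-\delta\qquad\text{whenever }\xi^*\in\partial\Phi(\xi).\tag{18}$$

### 3.1. Continuous case

**Theorem 3.1.** *Assume only that $B$ is monotone and Lipschitz continuous; the set $S$ may be empty. Let $\mu>0$.*

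1. *The orbit of (PG) with $x(0)=x_0$ satisfies $\ \sup_{t\ge0}\|x(t)-u(t)\|\le\mu\|a\|$.*
2. *The orbit of (RN) with $y(0)=x_0+\mu(a-Bx_0)$ satisfies $\ \sup_{t\ge0}\|x(t)-u(t)\|\le3\mu\|a\|$.*

The proof uses an averaging lemma. It is a continuous-time form of the transportation formula for enlargements [8].

**Lemma 3.2.** *Let $p,v$ be locally Lipschitz curves with $v(t)\in\partial\Phi(p(t))$. Define $w$ and $\delta$ by*
$$\dot w+w=p,\qquad\dot\delta+\delta=\langle\dot v,\dot w\rangle,$$
*with $w(0)=x_0$ and $\delta(0)=\Phi(x_0)-\Phi(p(0))+\langle v(0),\dot w(0)\rangle$. Then $v(t)\in\partial_{\delta(t)}\Phi(w(t))$ for all $t\ge0$.*

*Proof.* Let $\varphi$ solve $\dot\varphi+\varphi=\Phi(p)$ with $\varphi(0)=\Phi(x_0)$. Jensen's inequality gives $\Phi(w)\le\varphi$. By the chain rule, $\varphi-\Phi(p)+\langle v,\dot w\rangle$ solves the Cauchy problem defining $\delta$, so it equals $\delta$. Hence, for every $\xi$,
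$$\Phi(\xi)\ge\Phi(p)+\langle v,\xi-p\rangle=\varphi-\delta+\langle v,\xi-w\rangle\ge\Phi(w)-\delta+\langle v,\xi-w\rangle .\qquad∎$$

*Proof of Theorem 3.1.* Multiplying $\Phi$, $B$ and $a$ by $\mu$ and rescaling time, we may assume $\mu=1$. We keep the notation $p,v,b,r$ of the table. These curves are locally Lipschitz.

1\. For (PG), $\dot x+x=p$, so Lemma 3.2 applies with $w=x$. Since $v=-\dot x-b$ and $\langle\dot b,\dot x\rangle\ge0$,
$$\dot\delta+\delta\le-\frac12\frac d{dt}\|\dot x\|^2 .$$
From $a-Bx_0\in\partial\Phi(x_0)$ we get $\delta(0)\le\langle a-r(0),r(0)\rangle$. Therefore
$$\int_0^\infty\delta\le\delta(0)+\frac12\|r(0)\|^2\le\frac12\|a\|^2 .$$
By (18) and the monotonicity of $B$, we have $\frac12\frac d{dt}\|x-u\|^2\le\delta$. Item 1 follows.

2\. For (RN), $p=x$, $x(0)=x_0$ and $\dot x+\dot v+v+b=0$. Take $w$ and $\delta$ from Lemma 3.2, so that $\dot w(0)=0$ and $\delta(0)=0$. Define $\bar b$ and $\varepsilon$ by
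$$\dot{\bar b}+\bar b=b,\quad\bar b(0)=Bx_0,\qquad\dot\varepsilon+\varepsilon=\langle\dot{\bar b},\dot w\rangle,\quad\varepsilon(0)=0 .$$
For fixed $\xi\in\mathcal H$, the function $K=\langle\bar b-B\xi,w-\xi\rangle+\varepsilon$ satisfies $K(0)\ge0$ and $\dot K+K=\langle b-B\xi,x-\xi\rangle\ge0$. Hence
$$\langle\bar b(t)-B\xi,w(t)-\xi\rangle\ge-\varepsilon(t)\qquad\text{for all }t\text{ and }\xi.\tag{19}$$
Taking $\xi=w(t)$ shows that $\varepsilon\ge0$.

The curve $f=\dot w+v+\bar b$ satisfies $\dot f+f=0$ and $f(0)=a$. Thus $\int_0^\infty\|f\|=\|a\|$. Setting $\eta=\delta+\varepsilon\ge0$, we find $\dot\eta+\eta=-\langle f+\ddot w,\dot w\rangle$. After integration,
$$H(t):=\|\dot w(t)\|^2+2\eta(t)+2\int_0^t\eta=-2\int_0^t\langle f,\dot w\rangle\le2\int_0^t\|f\|\sqrt H .$$

We use the following form of Gronwall's lemma [7, Lemme A.5]. If $\phi\ge0$ is continuous, $\alpha\ge0$, and $\phi(t)^2\le\alpha^2+2\int_0^t\|f\|\phi$ for all $t$, then $\phi(t)\le\alpha+\int_0^t\|f\|$.

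It gives $H\le\|a\|^2$. So $\|x-w\|=\|\dot w\|\le\|a\|$ and $2\int_0^\infty\eta\le\|a\|^2$. Finally, (18) and (19) yield
$$\frac12\frac d{dt}\|w-u\|^2\le\eta+\|f\|\,\|w-u\| .$$
The same lemma gives $\|w-u\|\le2\|a\|$, and item 2 follows. ∎

### 3.2. The forward-backward algorithm

**Theorem 3.3.** *Let $B$ be $\beta$-cocoercive, let $S\ne\emptyset$, and put $d=\operatorname{dist}(x_0,S)$. For a constant step $0<\mu\le\beta$, the sequence generated by (FB) satisfies*
$$\sup_k\|x_k-u(k\mu)\|\le\frac\mu{\sqrt2}\Big(\|a\|+\frac d\beta\Big).$$

For $B=0$, letting $\beta\to+\infty$ recovers the bound of [16]. The quantity $\delta_k$ below is the error estimator of that paper.

*Proof.* Normalize as in (6), with $z$ the projection of $x_0$ onto $S$. Put
$$\delta_k=\Phi(x_k)-\Phi(x_{k+1})-\langle v_k,x_k-x_{k+1}\rangle .$$
At time $(k+\theta)\mu$, with $0\le\theta\le1$, the path is $X=x_k-\theta\mu r_k$. Convexity gives $v_k\in\partial_{(1-\theta)\delta_k}\Phi(X)$. Cocoercivity gives
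$$\langle b_k-Bu,X-u\rangle\ge\beta\|b_k-Bu\|^2-\theta\mu\langle b_k-Bu,r_k\rangle\ge-\frac{\theta^2\mu^2}{4\beta}\|r_k\|^2 .$$
Using (18) and integrating $\frac d{dt}\|X-u\|^2$, we obtain
$$\sup_t\|X-u\|^2\le\mu\sum_k\delta_k+\frac{\mu^2}{6\beta}\sum_k\mu\|r_k\|^2.\tag{20}$$

To bound the first sum, set $v_{-1}=a-Bx_0$, $b_{-1}=b_0$ and $r_{-1}=a$. Write $\Delta b=b_k-b_{k-1}$ and $\Delta r=r_k-r_{k-1}$. For every $k\ge0$, we have $v_{k-1}\in\partial\Phi(x_k)$ and, by cocoercivity, $\langle\Delta b,r_{k-1}\rangle\le-\frac12\|\Delta b\|^2$. Hence
$$\frac{\delta_k}\mu\le\langle\Delta b-\Delta r,r_k\rangle\le\frac12\|r_{k-1}\|^2-\frac12\|r_k\|^2-\frac12\|\Delta r-\Delta b\|^2 .$$
It follows that $\sum_k\delta_k\le\frac\mu2\|a\|^2$.

For the second sum, (2) and (11) give $\sum_k\mu\|b_k\|^2\le d^2/\beta$. Also $\Phi(x_0)\le\langle a-Bx_0,x_0\rangle\le\|a\|d$. By (10) and (12),
$$\sum_k\mu\|r_k\|^2\le2\|a\|d+\frac{d^2}\beta .$$
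Thus the right-hand side of (20) is at most $\frac{\mu^2}2(\|a\|+d/\beta)^2$. ∎

**Remark 3.4.** a) Under Hypothesis H, the bounds of Theorems 3.1 and 3.3 pass to the weak limits. They therefore also compare the equilibria selected by the different methods.

b) The order $\mu$ in Theorem 3.1 is optimal. For $\Phi(x)=x^2/2$ on $\mathbb R$ and $B=0$, both dynamics give $x(t)=e^{-t/(1+\mu)}x_0$, whereas $u(t)=e^{-t}x_0$.

c) The term $\mu d/\beta$, which is absent in continuous time, cannot be removed from Theorem 3.3. Take $\mathcal H=\mathbb C$, $\Phi=0$ and $Bx=\ell x$, where $\ell\ne0$ and $\operatorname{Re}\ell=\beta|\ell|^2$. Then
$$|x_k|^2=\big(1-\mu(2\beta-\mu)|\ell|^2\big)^kd^2,\qquad|u(k\mu)|=e^{-k\mu\beta|\ell|^2}d .$$
Let $\ell\to0$ and $k\mu\beta|\ell|^2\to1$. Then $\|a\|\to0$, while
$$|x_k|-|u(k\mu)|\to\frac de\big(e^{\mu/(2\beta)}-1\big)\ge\frac{\mu d}{2e\beta}.$$
So a small residual does not keep the algorithm close to the semigroup. This is why Section 1 works with energies.

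## 4. Perspective

1. Theorem 1.1 concerns strong convergence from all initial data. When this property fails, the theorem does not say whether the initial points giving strong convergence are the same for different systems.

2. Corollary 2.2 assumes $\sup\mu_k<1$, whereas weak convergence only requires $\sum\mu_k(1-\mu_k)=+\infty$. When $\mu_k\to1$, our constant $c$ in (3) degenerates, and we do not know whether the equivalence persists.

3. Definition 1.5 does not require nonexpansiveness. It may therefore be a useful tool for inertial and multistep methods.
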